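# Monotonicity is Necessary for the Convergence of Linear Schemes for the Q-function and the Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study grid approximations of the optimal value function of a continuous control problem. The classical sufficient condition for convergence, in reinforcement learning as in numerical analysis, is that the scheme has nonnegative weights. We prove the converse for linear, translation invariant schemes and their tensor products. If one weight is negative, then in some dimension there is a fixed problem with constant velocities and smooth cost on which the approximations become unbounded as the grid is refined. For least squares with linear finite elements, one state variable and two actions suffice. We prove the same converse for finite difference formulas, including those for uniformly parabolic Bellman equations. Finally we show that Q-learning with the Kaczmarz update diverges in mean square on fine grids, even for uniformly distributed sample points.

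AMS Subject Classification: 49L20, 49L25, 65M12, 68T05

Keywords: reinforcement learning, dynamic programming, monotone schemes, averagers, semi-Lagrangian schemes, nonlinear instability

Running Head: Necessity of Monotonicity

## 1 Introduction

When the value function of a continuous control problem is computed or learned, every step of dynamic programming is followed by a fit in a space of grid functions. Convergence is guaranteed if the fit has nonnegative weights. Such methods are called monotone schemes in numerical analysis ([2], [7]) and averagers in reinforcement learning ([11], [18]). The condition is expensive. It excludes least squares, splines and all linear formulas of high order [10].

Pareigis [15] compares two updates for the Q-function, one on each side of this line. The Kronecker update is an averager, and he proves an error estimate for it. The Kaczmarz update is not, and he shows that two nearby sample points can make it arbitrarily large. It nevertheless does better in his experiments, and he suggests the even distribution of the sample points as the reason. This raises a general question. Is the sign condition still needed when the system is smooth, the data are evenly distributed and the grid is refined?

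The known counterexamples do not decide this. Those of reinforcement learning ([1], [6], [11], [18]) keep the trial space fixed, and the general one in [11] tailors a Markov decision problem to it. Failures of particular non-monotone methods are exhibited in [14], [16], and the issue is discussed for Q-learning in [19]. There are also positive results without monotonicity. They use one space dimension ([5], [8]), a Cordes condition [17], closeness to a monotone scheme ([3], [4]), or smoothing by random transitions [13]. We know of no earlier theorem which derives monotonicity from convergence under grid refinement.

We prove such a theorem for both standard families of linear schemes.

Section 2 fixes the control problem. Section 3 defines the schemes which fit sampled data. They include the semi-Lagrangian schemes and the mean forms of the two updates of [15].

In section 4 we show that such a scheme converges in all dimensions if and only if its weights are nonnegative (Theorem 2 and Corollary 4.5). The counterexamples have the form $\dot x=a$. If the mesh size is of smaller order than the time step, almost every choice of the velocities will do.

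Section 5 proves the converse for difference formulas of first and second order operators (Theorem 3). Thus Godunov's order barrier holds for all formulas that converge in every dimension, with no monotonicity assumed.

Section 6 treats the Kaczmarz algorithm exactly as it is stated in [15] (Theorem 4).

The instability in sections 4 and 5 comes from the minimum over the actions. A negative weight produces an overshoot at one node, and the minimum copies it to other nodes so that the same pattern arises again, enlarged. We use the familiar tensor power trick and a gliding hump construction. The pattern of period three in section 4.3 is related to the one in Fornberg's study of Burgers' equation [9].

## 2 Formulation of the learning problem

We use the notation of [15], with state space $\mathbb R^n$ so that boundary conditions play no part. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the supremum norm.

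Let $A$ be a finite set of actions. Let $f(x,a)$ and $g(x,a)$ be bounded and Lipschitz in $x$, with constants $L_f$ and $L_g$. Let $\varphi_{x,a(\cdot)}$ solve $\dot\varphi=f(\varphi,a(\tau))$, $\varphi(0)=x$. For a discount rate $\rho>0$ the optimal value function is

$$V(x)=\inf_{a(\cdot)}\int_0^\infty e^{-\rho\tau}g(\varphi_{x,a(\cdot)}(\tau),a(\tau))\,d\tau .$$

Fix a time step $h$ and put $\gamma=e^{-\rho h}$. A sample at a state $y$ with a constant action $a$ reveals $\varphi_{y,a}(h)$ and the local cost

$$r_h(y,a)=\int_0^h e^{-\rho\tau}g(\varphi_{y,a}(\tau),a)\,d\tau .$$

The semi-discrete Q-function and value function are the bounded solution of

$$Q_h(y,a)=r_h(y,a)+\gamma V_h(\varphi_{y,a}(h)),\qquad V_h(y)=\min_{a\in A}Q_h(y,a).\tag{1}$$

If $\rho>L_f$, then $V_h$ and $Q_h(\cdot,a)$ have the Lipschitz constant $L_g/(\rho-L_f)$, and $V_h\to V$ locally uniformly as $h\to0$. See [15, Lemma 2.5 and Theorem 1], whose proofs apply on $\mathbb R^n$.

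Iterating (1) $\nu$ times from zero gives the value for the horizon $\nu h$. These exact iterates are bounded by $\|g\|/\rho$. We allow costs of either sign. Adding a constant to $g$ only shifts the iterates considered below by bounded constants.

## 3 Linear schemes in state space

**Definition 3.1** *A scheme on $\mathbb R^d$ consists of a Lipschitz basis function $\psi$ and a signed measure $\omega$ such that, for some $\sigma>0$,*

$$\sum_{j\in\mathbb Z^d}\psi(x-j)=1,\quad |\psi(x)|+|D\psi(x)|\le Ce^{-2\sigma|x|},\quad \int d\omega=1,\quad \int e^{2\sigma|\xi|}\,d|\omega|<\infty .$$

*Its kernel is $K(x)=\int\psi(x+\xi)\,d\omega(\xi)$. The scheme is called monotone if $K\ge0$. It is called cardinal if $K(0)=1$ and $K$ vanishes at the other points of $\mathbb Z^d$.*

The kernel is continuous, decays like $e^{-2\sigma|x|}$, and satisfies $\sum_jK(x-j)=1$. In dimension $n=dp$ we use the $p$-fold tensor products $\psi_p,\omega_p,K_p$. For a mesh size $k$, reconstruction and fit are

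$$(I_kv)(x)=\sum_{j\in\mathbb Z^n}v_j\,\psi_p(x/k-j),\qquad (R_ku)_i=\int u(k(i+\xi))\,d\omega_p(\xi).$$

As in [15, section 4.2], the minimum is taken at the nodes. The learning iteration is

$$q^{\nu+1}(a)=R_k\big[r_h(\cdot,a)+\gamma\,(I_kv^\nu)(\varphi_{\cdot,a}(h))\big],\qquad v^{\nu+1}=\min_{a\in A}q^{\nu+1}(a).\tag{2}$$

For the system $\dot x=a$ with $A\subset\mathbb R^n$ it reads

$$v^{\nu+1}=\min_{a\in A}\{R_kr_h(\cdot,a)+\gamma P_{ha/k}v^\nu\},\qquad (P_sv)_i=\sum_jK_p(i+s-j)\,v_j .\tag{3}$$

We give three examples with $d=1$.

- *Interpolation.* Here $\omega$ is the point mass at $0$ and $K=\psi$ is the interpolant of a unit impulse. Then (2) is the semi-Lagrangian scheme. It is cardinal.
- *Kronecker.* Here $\psi$ is the hat function and $\omega$ is uniform on $[-\frac12,\frac12]$. This is the mean result of storing a uniformly distributed sample in the nearest node. It is monotone.
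- *Least squares.* Here $\psi$ is the hat function, and $R_k$ is the least squares fit with a positive, even, continuous weight $w$ whose period is one cell. The inverse of the tridiagonal Gram matrix decays exponentially, so this is a scheme. It is cardinal. The choice $w(\xi)=1/(\xi^2+(1-\xi)^2)$ on $[0,1]$ gives the fit at which the Kaczmarz update with uniform samples has mean zero.

The sufficiency of monotonicity is classical. We include the short proof because $\psi$ and $\omega$ may change sign even if $K$ does not.

**Theorem 1** *Let the scheme be monotone. There is a constant $C_0\ge1$, depending on the scheme and on $n$, such that for $\rho\ge2C_0L_f$ and $h\le1/\rho$ the iteration (2) converges from every bounded $v^0$. Its limit $v$ satisfies $\|I_kv-V_h\|\le Ck/h$, with $C$ independent of $h$ and $k$.*

Proof. Fix $a$ and write $\varphi(y)=\varphi_{y,a}(h)$. By Gronwall's lemma,

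$$|\varphi(k(i+\xi))/k-\varphi(ki)/k-\xi|\le2L_fh|\xi| .$$

Also $\sum_j|\psi_p(x-j)-\psi_p(x'-j)|\le C|x-x'|$. Hence the weights with which the $v^\nu_j$ enter $q_i^{\nu+1}(a)$ differ from $\gamma K_p(\varphi(ki)/k-j)$ by at most $\gamma C_0L_fh$ in the $\ell^1$-norm. So (2) is a contraction with constant $\gamma(1+C_0L_fh)\le e^{-\rho h/2}$.

Since $V_h$ and $Q_h(\cdot,a)$ are Lipschitz, the nodal values of $V_h$ solve the fixed point equation up to an error $Ck$, and their reconstruction is within $Ck$ of $V_h$. The estimate follows. □

## 4 Schemes with a negative weight

### 4.1 Growing patterns

Let $X$ be the finite dimensional space of functions on $\mathbb Z^n$ with period $N$ in each variable. For a finite tuple $S$ of shifts in $\mathbb R^n$ put

$$M_Sv=\min_{s\in S}P_sv .$$

This map of $X$ is positively homogeneous and commutes with the addition of constants. It depends continuously on $S$, and only on $S$ modulo $N\mathbb Z^n$.

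**Definition 4.1** *Let $\chi\in X$, and let $\alpha$ be a linear functional on $X$ with $\alpha(1)=0$ and $\alpha(\chi)=1$. Put $e(v)=\operatorname{osc}(v-\alpha(v)\chi)$, where $\operatorname{osc}=\max-\min$. We call $S$ an amplifier with factor $\lambda>1$ if, for some choice of $N,\chi,\alpha$ and $\eta>0$,*

$$\alpha(v)=1,\ \ e(v)\le\eta\quad\Longrightarrow\quad \alpha(M_Sv)>\lambda,\ \ e(M_Sv)<\eta\,\alpha(M_Sv).$$

Thus $\alpha$ measures the amplitude of the pattern $\chi$, and $e$ the deviation from it. The set $\mathcal C=\{v\in X:e(v)\le\eta\,\alpha(v)\}$ is a convex cone.

**Lemma 4.2** *For an amplifier $S$ there is a $\delta>0$ with the following property. Let $S'$ be within $\delta$ of $S$ modulo $N\mathbb Z^n$, let $v\in\mathcal C$, and let $v'\in X$ satisfy $\|v'-M_{S'}v\|\le\delta\,\alpha(v)$. Then $v'\in\mathcal C$ and $\alpha(v')\ge\lambda\,\alpha(v)$.*

Proof. If $\alpha(v)=0$, then $v$ is constant and $v'=v$. Otherwise we may assume $\alpha(v)=1$. These $v$ form a compact set modulo constants, so the strict inequalities of Definition 4.1 survive small perturbations. □

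**Lemma 4.3** *Let $u\in X$ be the indicator function of a set $E$, and let $\lambda>1$. Suppose that two shifts $s^0,s^1$ satisfy*

$$\max_{i\notin N\mathbb Z^n}(P_{s^0}u)_i\;<\;\max_i\,(P_{s^1}u)_i\;<\;(P_{s^0}u)_0-\lambda .\tag{4}$$

*Then there is an amplifier with factor $\lambda$.*

Proof. Let $\Gamma=\{0,\dots,N-1\}^n$. Let $S$ consist of the shifts $s^0-j$ for $j\in E\cap\Gamma$ and $s^1-j$ for $j\in\Gamma$. Note that $(P_{s-j}v)_i=(P_sv)_{i-j}$.

For $u'\in X$ close to $u$ the inequalities (4) still hold. Put $\beta_0=(P_{s^0}u')_0$ and $\beta_1=\max_i(P_{s^1}u')_i$. At every node, the largest value supplied by the second group of shifts is $\beta_1$. The first group supplies $\beta_0$ at the nodes of $E$, and otherwise only values below $\beta_1$. Therefore

$$M_S(-u')=-\max_{s\in S}P_su'=-\beta_1-(\beta_0-\beta_1)\,u,\qquad \beta_0-\beta_1>\lambda .$$

By (4), $u$ is not constant. Take $\chi=-u$ and $\alpha(v)=v_{i_1}-v_{i_0}$ with $i_0\in E$, $i_1\notin E$. Then $e(M_S(-u'))=0$, and Definition 4.1 holds for small $\eta$. □

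**Proposition 4.4** *If $K$ takes a negative value, then for every $\lambda>1$ and all large $p$ there is an amplifier with factor $\lambda$ in dimension $dp$.*

Proof. We first work in $\mathbb R^d$. Since the weights sum to one and one of them is negative,

$$\mu_0:=\max_x\sum_jK(x-j)^+>1 .$$

Put $F(x)=\sum_j(K(x-j)-\varepsilon)^+$, with $\varepsilon>0$ so small that $\max F>\max\{1,\mu_0-1\}$. Let $\Pi(x)=\{j:K(x-j)>\varepsilon\}$. Among the maximum points of the periodic function $F$ choose a point $t$ for which $\Pi=\Pi(t)$ has the fewest elements. This set is finite and not empty. Define

$$H(x)=\sum_{j\in\Pi}K(x-j).$$

Then

$$H(x)-\varepsilon\,\#\Pi\le F(x)\le F(t)=H(t)-\varepsilon\,\#\Pi .$$

Hence $\max H=H(t)>\max\{1,\mu_0-1\}$. Moreover $H\ge1-\mu_0>-H(t)$.

Let $Z$ be the compact set on which $H$ is maximal. A point $x\in Z$ maximizes $F$ and satisfies $\Pi(x)\subset\Pi$, so $\Pi(x)=\Pi$ by the choice of $t$. Since $\Pi(x+i)=\Pi(x)+i$, the translates $Z+i$, $i\in\mathbb Z^d$, are disjoint. They are closed and locally finite, so they cannot cover the connected space $\mathbb R^d$. Let $t''$ lie in none of them. As $H$ vanishes at infinity, there is a $\theta\in\,]0,1[$ such that

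$$\sup_{i\ne0}H(t+i),\qquad \sup_iH(t''+i),\qquad \sup_x(-H(x))\tag{5}$$

are all less than $\theta H(t)$.

Now let $\bar H(x)=\sum_{j}H(x+Nj)$. As $N\to\infty$, the supremum of $|\bar H-H|$ over $[-N/2,N/2]^d$ tends to zero. Fix $N$ so large that the sets $\Pi+Nj$ are disjoint, that $\mu:=\bar H(t)>1$, and that the numbers (5) formed with $\bar H$ are less than $\theta\mu$. Here $i\ne0$ is to be read modulo $N$. By the intermediate value theorem there is a $t'$ with $\max_i\bar H(t'+i)=\theta\mu$.

Let $u$ be the indicator function of $(\Pi+N\mathbb Z^d)^p$. Writing $i$ and $s$ in $p$ blocks, we have

$$(P_su)_i=\prod_{b=1}^p\bar H(i_b+s_b).$$

Take $s^0=(t,t,\dots,t)$ and $s^1=(t',t,\dots,t)$. Then $(P_{s^0}u)_0=\mu^p$, the values of $P_{s^0}u$ off $N\mathbb Z^n$ are less than $\theta\mu^p$, and $\max P_{s^1}u=\theta\mu^p$. So (4) holds as soon as $(1-\theta)\mu^p>\lambda$. □

### 4.2 Divergence for a fixed control problem

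We now fix any sequence of discretization parameters with

$$h_l\to0,\qquad k_l=O(h_l).\tag{6}$$

The control problems in the next theorem do not depend on $l$.

**Theorem 2** *Let the scheme have an amplifier with $m$ shifts in dimension $n$. By Proposition 4.4, every scheme that is not monotone has one for some $m$ and $n$. Then there is a set of velocity tuples $A\in(\mathbb R^n)^m$ of positive measure, and of full measure if $k_l/h_l\to0$, such that the following holds for the system $\dot x=a$, $a\in A$, and every $\rho>0$.*

*(a) Let $g=0$. For infinitely many $l$, the iteration (2) diverges exponentially from arbitrarily small starting values.*

*(b) Let $h_l\log k_l\to0$. There is a cost with $g(\cdot,a)\in C_c^\infty(\mathbb R^n)$ for which the iterates starting from $v^0=0$ satisfy*

$$\limsup_{l\to\infty}\ \max\{|v_i^\nu| : \nu h_l\le1,\ |k_li|\le1\}=\infty .\tag{7}$$

*(c) Let the scheme be cardinal, and adjoin a variable $z\in\mathbb R^d$ with $\dot z=0$. There is a smooth cost, bounded with all its derivatives, such that for infinitely many $l$ the iteration starting from $v^0=0$ diverges exponentially.*

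Proof. *The velocities.* Let $U\subset\mathbb R^{nm}$ be the open periodic set of tuples at distance less than $\delta$ from the amplifier modulo $N\mathbb Z^n$. We need

$$(h_l/k_l)A\in U\quad\text{for infinitely many }l.\tag{8}$$

If a subsequence of $h_l/k_l$ has a finite limit $R$, then $R>0$ by (6), and every $A\in U/R$ will do.

Otherwise $h_l/k_l\to\infty$. Let $c>0$ be the density of $U$. For every bounded measurable $B$, the measure of $B\cap(k_l/h_l)U$ tends to $c$ times the measure of $B$. So for each $l_0$, the tuples lying in no $(k_l/h_l)U$ with $l\ge l_0$ form a null set. Thus (8) holds for almost every $A$.

From now on $l$ runs through the indices in (8) that are so large that $\gamma\lambda\ge\sqrt\lambda$. We omit it from $h$ and $k$.

*Part (a).* For $v^0=\varepsilon\chi$, Lemma 4.2 and (3) give $\alpha(v^\nu)\ge\varepsilon\lambda^{\nu/2}$.

*A cost that starts the pattern.* Choose a real trigonometric polynomial $\Theta(x)=\sum_\xi\Theta_\xi e^{\mathrm i\xi\cdot x}$ of period $N$ with $|\omega_p|(\mathbb R^n)\,\|\Theta-I_1\chi\|\le\delta$. Put

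$$g_l(x,a)=\sum_\xi\Theta_\xi\,\frac{\rho-\mathrm i\,\xi\cdot a/k}{1-\gamma e^{\mathrm ih\xi\cdot a/k}}\;e^{\mathrm i\xi\cdot(x+ha)/k}.$$

This function is real, and integration shows that its local cost is $r_h(x,a)=\Theta((x+ha)/k)$. By (6) we have $1-\gamma\ge ck$, so

$$\|g_l\|_{C^j}\le C_jk^{-j-2}.\tag{9}$$

Let $\tilde v^\nu$ be the iterates from zero for the cost $g_l$. The fit $R_kr_h(\cdot,a)$ lies in $X$ and is within $\delta$ of $P_{ha/k}\chi$. Hence $\tilde v^{\nu+1}$ is within $\delta$ of $M_{hA/k}(\chi+\gamma\tilde v^\nu)$. By induction with Lemma 4.2, $\tilde v^\nu\in\mathcal C$ and $\alpha(\tilde v^{\nu+1})\ge\lambda(1+\gamma\alpha(\tilde v^\nu))$. Therefore

$$\|\tilde v^\nu\|\ge c\,\lambda^{\nu/2}\qquad(\nu\ge1).\tag{10}$$

For $\varepsilon>0$ the cost $\varepsilon g_l$ has the iterates $\varepsilon\tilde v^\nu$.

*Part (b).* Choose disjoint balls $B(x_j,3\varrho_j)$, $j\ge1$, inside the unit ball. Choose smooth functions $0\le\zeta_j\le1$ supported in them, with $\zeta_j=1$ on $B(x_j,2\varrho_j)$. Put

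$$g=\sum_j\varepsilon_j\,\zeta_j\,g_{l(j)},\qquad \varepsilon_j=k_{l(j)}^{\,j+3}.\tag{11}$$

By (9), if $l(j)$ is large, then $\|\varepsilon_jg_{l(j)}\|\le1$ and the $j$-th term has $C^j$-norm at most $2^{-j}$. So $g$ is smooth with compact support, and $\|g\|\le1$.

On the grid $l=l(j)$ we compare the iterates $v^\nu$ for $g$ with $\varepsilon_j\tilde v^\nu$, using the norm

$$\|v\|_*=\sup_ie^{-\sigma|i-x_j/k|}\,|v_i| .$$

For large $l$ the two local costs agree on $B(x_j,\varrho_j)$, and elsewhere they differ by at most $2h$. So their fits differ by at most $Che^{-\sigma\varrho_j/k}$ in this norm. The operator $P_s$ has norm at most $Ce^{\sigma|s|}$. For $s=ha/k$ this is at most $e^{C_1h/k}$, by (6). Thus (3) gives

$$\|v^\nu-\varepsilon_j\tilde v^\nu\|_*\le C\nu h\,\exp\big((C_1\nu h-\sigma\varrho_j)/k\big).\tag{12}$$

Take $\nu=\lfloor\tau_j/h\rfloor$ with $\tau_j=\min\{1,\sigma\varrho_j/C_1\}$. Then (12) is at most $C$. By (10) and periodicity, some node with $|i-x_j/k|\le N$ satisfies

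$$|v^\nu_i|\ge c\,k^{j+3}\lambda^{\nu/2}-Ce^{\sigma N}.$$

For fixed $j$ the right side tends to infinity with $l$, because $h\log k\to0$. It does not depend on the other terms of (11). We may therefore choose each $l(j)$ so that it exceeds $j$. This proves (7).

*Part (c).* Since the scheme is cardinal, the iterations on different grid layers $z=\text{const}$ are independent. Take the balls and the $\zeta_j$ as above, now in the variable $z$. Let $\Omega_j$ be the fit functional in $z$ at a node of grid $l(j)$ nearest to the centre of the $j$-th ball. Write

$$\Omega_j(\zeta_{j'})=(I+Y)_{jj'} .$$

The absolute sum of row $j$ of $Y$ tends to zero as $l(j)\to\infty$. We make it less than $\eta_j=2^{-j}/(1+\|\zeta_j\|_{C^j})$. Then $I+Y$ has an inverse $I+Y'$, and $Y'=-Y(I+Y)^{-1}$ has absolute row sums at most $2\eta_j$. Hence the functions

$$\bar\zeta_j=\zeta_j+\sum_{j'}Y'_{j'j}\,\zeta_{j'}$$

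are smooth, and $\Omega_j(\bar\zeta_{j'})$ equals $1$ for $j=j'$ and $0$ otherwise.

Put $g=\sum_j\varepsilon_j\bar\zeta_j(z)g_{l(j)}(x,a)$, with $\varepsilon_j>0$ so small that the series converges in every $C^r$-norm. On the chosen layer of grid $l(j)$ the iterates are exactly $\varepsilon_j\tilde v^\nu$. They diverge by (10). □

**Corollary 4.5** *Let $h_l\to0$, $k_l/h_l\to0$ and $h_l\log k_l\to0$, for example $k_l=h_l^{\,r}$ with any $r>1$. The following are equivalent.*

*(i) The scheme is monotone.*

*(ii) For every $p$, all bounded Lipschitz $f$ and $g$, and every sufficiently large $\rho$, the iteration converges from every bounded start once $l$ is large, and the reconstructed limits tend to $V$ locally uniformly.*

*(iii) For every $p$ and $\rho$, every system $\dot x=a$ and every cost in $C_c^\infty$, the iterates from zero are bounded uniformly in $\nu$ and $l$.*

Proof. Theorem 1 shows that (i) implies (ii). Under (i), formula (3) gives $\|v^\nu\|\le Ch/(1-\gamma)$, which is (iii). If (i) fails, then (ii) fails by Theorem 2(a) and (iii) fails by Theorem 2(b). □

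Three natural remedies do not help.

*Small learning rates.* Replace $q^{\nu+1}$ by $(1-\beta_\nu)q^\nu+\beta_\nu q^{\nu+1}$, where $0<\beta_\nu\le1$ and $\sum\beta_\nu=\infty$. For $g=0$ there are solutions $q^\nu(a)=P_{ha/k}y^\nu$ with $y^\nu\in\mathcal C$. Their amplitude grows by at least the factor $1+\beta_\nu(\gamma\lambda-1)$ in step $\nu$, so they diverge.

*A fixed discount factor.* The proofs of (a) and (c) also work for fixed $h$ and $k_l\to0$, provided that $\gamma\lambda>1$. Proposition 4.4 supplies such a $\lambda$ for every $\gamma>0$.

*Solving the discrete equation exactly.* Consider interpolation with $h_l/k_l\in\mathbb N$. Adjoin the remaining time $z$ as a state, with $\dot z=-1$ and value zero for $z\le0$. The stationary discrete equation then has a unique solution, and its layer $z=\nu h$ is $v^\nu$. So (7) holds for this solution.

### 4.3 Examples in low dimension

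**Proposition 4.6** *Least squares with any weight as in section 3, cubic spline interpolation and centred quintic Lagrange interpolation have amplifiers with $n=1$ and $m=2$. Centred cubic Lagrange interpolation has an amplifier with $n=5$.*

Proof. Let $N=3$ and first $n=1$. On $X$ we can write

$$(P_sv)_i=p_0v_i+p_1v_{i+1}+p_2v_{i-1}.$$

The kernels are even, so $P_{-s}$ arises by exchanging $p_1$ and $p_2$. Suppose that

$$p_0-p_2>\max\{1,|p_0-p_1|\}.\tag{13}$$

Let $\chi$ be the indicator function of $3\mathbb Z$ and $\alpha(v)=v_0-(v_1+v_2)/2$. Then $e(v)=|v_1-v_2|$. By (13) we have $p_2<p_1$. So for $v$ near $\chi$, the minimum $v'=\min\{P_sv,P_{-s}v\}$ selects $s$ at node $1$ and $-s$ at node $2$. This gives

$$e(v')=|p_0-p_1|\,e(v),\qquad \alpha(v')=(p_0-p_2)\,\alpha(v)-\tfrac12(p_1-p_2)\,e(v).$$

Thus $(s,-s)$ is an amplifier if $\eta$ is small.

It remains to verify (13) for small $s>0$. Note that $P_s\chi$ has the values $p_0,p_2,p_1$ at the nodes $0,1,2$. For least squares and for splines, its derivative in $s$ at $0$ exists and is odd, so it has the form $(0,-c,c)$. Hence (13) holds if $c>0$.

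For least squares, the normal equation at node $1$ is

$$(G_0-G_1)\,c=\int_0^1w(\xi)\,\xi\,d\xi ,$$

where $G_0>G_1$ are the diagonal and off-diagonal entries of the Gram matrix. So $c>0$. For splines, the relation $u'_0+4u'_1+u'_2=3(u_2-u_0)$ between nodal slopes and values gives $c=1$.

For quintic interpolation, the weights of the nodes $-2,\dots,3$ have the right derivatives $\frac1{20},-\frac12,-\frac13,1,-\frac14,\frac1{30}$ at $s=0$. Hence $p_0-p_2=1+\frac9{20}s+o(s)$ and $p_0-p_1=1-\frac{27}{20}s+o(s)$, and (13) follows.

For cubic interpolation, let $E\subset\mathbb Z^5$ consist of the points with an even number of coordinates divisible by $3$. Its indicator function is $u_i=\frac12(1+\prod_b\varsigma(i_b))$, where $\varsigma=-1$ on $3\mathbb Z$ and $\varsigma=1$ elsewhere. The midpoint weights are $(-1,9,9,-1)/16$. So the interpolant of $\varsigma$ equals $\frac54$ at $\frac32$, and $-\frac18$ at $\frac12$ and $\frac52$.

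Take $s^0=(\frac32,\dots,\frac32)$ and $s^1=0$. The left term of (4) is less than $1$, the middle term equals $1$, and $(P_{s^0}u)_0=\frac12(1+(\frac54)^5)>2.02$. Lemma 4.3 applies with $\lambda=1.02$. □

For least squares with $w=1$, each $P_s$ is a translation followed by an orthogonal projection. Every single action is then stable in $L^2$, and the growth is due to the minimum alone.

## 5 Difference schemes

Section 4 uses time steps in which the state crosses a fixed fraction of a cell or more. We now consider difference formulas with arbitrarily small time steps. Here we can include stochastic control.

Let $\kappa\in\{1,2\}$. Let $L$ be the operator $\beta\cdot D$ on $\mathbb R^d$ if $\kappa=1$, and $\operatorname{tr}(BD^2)$ with $B\ge0$ if $\kappa=2$. Assume $L\ne0$. A *formula* for $L$ is a finitely supported family $(c_j)_{j\in\mathbb Z^d}$ such that

$$k^{-\kappa}\sum_jc_j\,u(x+kj)\to Lu(x)\qquad(k\to0)$$

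for all smooth $u$. In particular $\sum_jc_j=0$.

On $(\mathbb R^d)^p$ let $L_b$ be the operator $L$ in the $b$-th block of variables. Let $D_b$ be the operator $v\mapsto\sum_jc_jv_{\cdot+j}$ in the $b$-th block of indices. For a finite set $A\subset[0,\infty[^p$ we consider the Bellman equation

$$u_t+\rho u=\min_{a\in A}\sum_ba_bL_bu+g(x),\qquad u(0,\cdot)=0,\tag{14}$$

and the scheme

$$v_i^{\nu+1}=(1-\rho h)\,v_i^\nu+\frac h{k^\kappa}\min_{a\in A}\sum_ba_b(D_bv^\nu)_i+h\,g(ki),\qquad v^0=0 .\tag{15}$$

Neither changes if $A$ is replaced by its convex hull. Put

$$c^+=\sum_{j\ne0}\max\{c_j,0\},\qquad c^-=\sum_{j\ne0}\max\{-c_j,0\},$$

so that $c_0=c^--c^+$. The formula is called monotone if $c^-=0$.

**Proposition 5.1** *If $c^->0$, there are $p$, $A$ and a periodic grid function $\chi\ne0$ such that*

$$\min_{a\in A}\sum_ba_bD_b\chi=c^-\chi .\tag{16}$$

*If also $c^+>0$, we can take $A\subset\,]0,\infty[^p$.*

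Proof. Put $t=1+c^+/c^-$. Choose $\theta\in\,]0,1[$. If $c_0\le0$, then $c^+>0$, and we require $t|c_0|\theta<c^+$.

Let $N$ be a large prime. Let $u(y)$, $y\in\mathbb Z_N$, be independent random variables, equal to $1$ with probability $\theta$ and to $0$ otherwise. Let $J=\{j\ne0:c_j\ne0\}$. For $y\in\mathbb Z_N$ let $G_y$ be the set of those $b\in\mathbb Z_N^d$ for which, for all $j\in J$,

$$u(y+b\cdot j)=1\ \text{ if }c_j>0,\qquad u(y+b\cdot j)=0\ \text{ if }c_j<0 .$$

Let $\theta_0>0$ be the probability of this pattern on distinct sites. We claim that there are realizations with

$$N^{-d}\,\#G_y=\theta_0+o(1),\qquad N^{-d}\sum_{b\in G_y}u(y'+b\cdot j')=\theta_0\theta+o(1)\tag{17}$$

as $N\to\infty$, uniformly in $y\ne y'$ and $j'\in J$.

Indeed, if $j\ne0$ modulo $N$, then $b\cdot j$ takes every value equally often. So the sites $y+b\cdot j$, $j\in J$, and $y'+b\cdot j'$ are distinct for all but a fraction $O(1/N)$ of the $b$. This gives (17) in expectation. For the same reason, changing one value of $u$ changes each left side by $O(1/N)$.

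McDiarmid's inequality [12] states that a function of $N$ independent variables, each of which can change it by at most $\Delta$, deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/(N\Delta^2))$. With $\varepsilon=N^{-1/4}$, a union bound over the $O(N^2)$ conditions proves the claim.

Take $p=N^d$ and index the blocks by $b\in\mathbb Z_N^d$. Regard $u$ as a periodic grid function by means of the map $i\mapsto y=\sum_bb\cdot i_b$. Then

$$(D_bu)(y)=\sum_jc_j\,u(y+b\cdot j).$$

Put $t_y=t$ if $u(y)=1$, and $t_y=1$ otherwise. For each $y$ define an action $a^y$ by $a^y_b=t_y/\#G_y$ for $b\in G_y$, and $a_b^y=0$ otherwise. At its own site this action gives exactly

$$\sum_ba^y_b(D_bu)(y)=t_y\,(c_0u(y)+c^+)=c^++c^-u(y).\tag{18}$$

At a site $y'\ne y$ it gives, by (17),

$$\sum_ba^y_b(D_bu)(y')=t_y\,c_0\,(u(y')-\theta)+o(1).\tag{19}$$

For large $N$ this is strictly less than $c^++c^-u(y')$. If $c_0\le0$, this follows from $t|c_0|\theta<c^+$. If $c_0>0$, the main term of (19) is negative when $u(y')=0$, and it is less than $tc_0\le c^++c^-$ when $u(y')=1$.

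With $A=\{a^y:y\in\mathbb Z_N\}$ we have shown that

$$\max_{a\in A}\sum_ba_bD_bu=c^++c^-u .$$

This is (16) for $\chi=-u-c^+/c^-$.

Finally let $c^+>0$. Add a small positive number to every entry of $a^y$, and multiply by a factor close to $1$ to restore the positive value (18). The strict inequalities at the other sites persist. □

**Theorem 3** *Let $k_l\to0$ and $h_l/k_l^\kappa\to0$.*

*(a) If the formula is monotone, then for all $p$, $A$, $\rho$ and all bounded Lipschitz $g$, the scheme (15) converges locally uniformly to the viscosity solution of (14).*

*(b) If it is not monotone, there are $p$ and $A$, depending only on the formula, such that for every $\rho>0$ some $g\in C_c^\infty$ produces the blow-up (7). If $\kappa=2$ and $B$ is positive definite, the equation (14) can be taken uniformly parabolic.*

Proof. For (a) we use the theorem of Barles and Souganidis [2]: a monotone, uniformly bounded and consistent scheme converges if the equation has a comparison principle. Equation (14) has constant coefficients and satisfies the standard comparison principle. For large $l$ all weights in (15) are nonnegative, and $\|v^\nu\|\le\nu h\|g\|$.

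For (b) take $A$ and $\chi$ from Proposition 5.1. If $\kappa=2$, then $\sum_jc_j\,jj^T=2B$ forces $c^+>0$. So all entries of the actions can be taken positive, which gives the last assertion.

Let $\Theta$ be a smooth periodic function that equals $\chi$ on the lattice, and put $g_l(x)=\Theta(x/k)$. Then (9) holds. By (16), the iterates for $g_l$ are

$$\tilde v^\nu=h\,\frac{z^\nu-1}{z-1}\,\chi,\qquad z=1+h\,(c^-k^{-\kappa}-\rho),$$

where $z>1$ for large $l$.

Define $g$ by (11). In the norm $\|\cdot\|_*$, one step of (15) has Lipschitz constant at most $1+C_1hk^{-\kappa}$. As in (12) we obtain

$$\|v^\nu-\varepsilon_j\tilde v^\nu\|_*\le C\nu h\,\exp\big(C_1\nu hk^{-\kappa}-\sigma\varrho_j/k\big),$$

where we may take $\sigma=1$. For $\nu=\lfloor\tau_jk^{\kappa-1}/h\rfloor$ this is at most $C$. For the same $\nu$ and large $l$,

$$\|\varepsilon_j\tilde v^\nu\|\ge c\,k^{j+3+\kappa}\,e^{c\tau_j/k}.$$

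This tends to infinity with $l$, and we choose $l(j)$ as in the proof of Theorem 2(b). □

**Corollary 5.2** *A formula for which (15) converges for all problems (14) has order of consistency at most one if $\kappa=1$, and at most two if $\kappa=2$.*

Proof. A higher order requires $\sum_jc_j\,(j\cdot j)^{\kappa}=0$. This is impossible for a nonzero monotone formula. □

In particular, the second order upwind formula and the five point formula of fourth order for $u_{xx}$ both fail for some Bellman equation with constant coefficients and smooth data.

The passage to higher dimension cannot be omitted in Proposition 5.1. Let $p=d=1$ and let $D_1$ be symmetric and negative semidefinite, as it is for the five point formula. Multiplying (16) by $D_1\chi$ and summing over a period gives $\langle\chi,D_1\chi\rangle\ge0$. Hence $D_1\chi=0$ and $\chi=0$.

## 6 The Kaczmarz algorithm with evenly distributed sample points

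Proposition 4.6 covers the mean form of the Kaczmarz fit. The algorithm of [15] makes one full projection for each sample. We show that it is unstable even with a single action.

Consider $\dot x=1$ on the circle $\mathbb R/\mathbb Z$, with $N$ nodes, $k=1/N$ and $h=sk$. We measure positions in units of $k$. Let $\Lambda(y)\in\mathbb R^N$ be the barycentric coordinates of $y$. For $g=0$ the update [15, (21)] is

$$q^{\nu+1}=q^\nu+\big(\gamma\,\Lambda(y_\nu+s)^Tq^\nu-\Lambda(y_\nu)^Tq^\nu\big)\,\frac{\Lambda(y_\nu)}{\Lambda(y_\nu)^T\Lambda(y_\nu)} .\tag{20}$$

For any other cost, (20) governs the difference of two runs with the same sample points.

**Theorem 4** *Let $\rho>0$, and let $s>0$ not be an integer. Let the $y_\nu$ be independent and uniformly distributed. There is a $c>0$ such that for all large $N$ and every nonconstant $q^0$,*

$$\mathbb E\sum_i|q_i^\nu|^2\ge C(q^0)\,(1+c/N)^\nu\quad\text{for all }\nu,\qquad C(q^0)>0 .$$

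Proof. Let $B(y)=y(1-y)$ on $[0,1]$, continued with period one. Then $w:=1/(\Lambda^T\Lambda)=1/(1-2B)$ lies in $[1,2]$. We first show that

$$c_s:=\int_0^1w(y)\,\big(B(y)-B(y+s)\big)\,dy>0 .$$

Let $\Phi$ be a primitive of $x\mapsto 1/(1-2x)$ on $[0,\frac14]$. It is strictly convex. So the integrand is at least $\Phi(B(y))-\Phi(B(y+s))$, which has integral zero. The inequality is strict wherever $B(y)\ne B(y+s)$, and this is a set of positive measure.

For $\theta\in(2\pi/N)\mathbb Z_N$ put $z(\theta)=|e^{\mathrm i\theta}-1|^2$ and $F(\theta)=\min\{1,z(\theta)/\mu\}$, with $\mu>0$ to be chosen. Define

$$\mathcal F(q)=\sum_\theta F(\theta)\,|\hat q(\theta)|^2,$$

where $\hat q$ is the unitary Fourier transform. Since $|\hat\Lambda|^2\le1/N$ and $w\le2$,

$$\mathcal F(\Lambda(y))\ge\frac{1-\varepsilon}{w(y)},\qquad \varepsilon=\frac2N\,\#\{\theta:z(\theta)<\mu\}\le C\big(\sqrt\mu+1/N\big).$$

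The expected increment of $\mathcal F$ in one step is a Hermitian form in $q$ which is invariant under cyclic shifts. It is therefore diagonal in the Fourier basis. Let $G(\theta)$ be its value at $q_j=e^{\mathrm i\theta j}$. For this $q$ we have $\mathcal F(q)=NF(\theta)$, so we have to show $G\ge cF$.

Put $u(y)=\Lambda(y)^Tq$ and $\Delta=\gamma u(y+s)-u(y)$, and let $b=\mathbb E\,w|\Delta|^2$. Then $|u|^2=1-zB$, and

$$\begin{aligned}G&\ge2F\operatorname{Re}\mathbb E\big[w\,\Delta\,\overline{u(y)}\big]+(1-\varepsilon)\,b\\&=F\;\mathbb E\big[w\,(\gamma^2|u(y+s)|^2-|u(y)|^2)\big]+(1-F-\varepsilon)\,b\\&\ge F\,\big(c_sz-2(1-\gamma^2)\big)+(1-F-\varepsilon)\,b .\end{aligned}$$

We need two bounds for $b$. First, $|\Delta|\le s\sqrt z+\rho s/N$, and $\sqrt z\ge4/N$ for $\theta\ne0$. Hence $b\le b_1z$ for $\theta\ne0$. Secondly, for small $|\theta|$ we have $u(y)=e^{\mathrm i\theta y}+O(\theta^2)$ and $|\gamma e^{\mathrm i\theta s}-1|\ge\gamma|\sin\theta s|$. Hence $b\ge b_0z$ for small $z$. The constants $b_0,b_1>0$ do not depend on $N$.

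Fix $\mu$ so small that $b\ge b_0z$ for $z\le\mu$, and that $\varepsilon\le\min\{\frac14,c_s/(4b_1)\}$ for large $N$. There are two cases.

- If $z\ge\mu/2$, then $F\ge\frac12$, and $G\ge c_s\mu/8-2(1-\gamma^2)$.
- If $z<\mu/2$, then $1-F-\varepsilon\ge\frac14$, and $G\ge\big(b_0\mu/4-2(1-\gamma^2)\big)F$.

Since $\gamma\to1$ as $N\to\infty$, we get $G\ge cF$ in both cases. Thus $\mathbb E\mathcal F(q^{\nu+1})\ge(1+c/N)\,\mathbb E\mathcal F(q^\nu)$. Finally $\mathcal F(q)\le\sum_i|q_i|^2$, and $\mathcal F(q^0)>0$ for nonconstant $q^0$. □

So the mean square grows by a fixed factor for every $N$ samples. This does not contradict the comparison of the two updates in [15], which was made with the strong discount $\rho h=1$.

## 7 Conclusions

For linear, translation invariant schemes that are to work in every dimension, nonnegative weights are necessary as well as sufficient for convergence. Smooth data, evenly distributed samples and grid refinement do not replace this condition, and for difference formulas neither does uniform ellipticity. Of the two updates in [15], only the Kronecker update is reliable under refinement.

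The results have limits. The dimension of the counterexample depends on the scheme. It is small for the schemes of Proposition 4.6, but large in Proposition 5.1, where we have not tried to reduce it. The divergent costs are constructed for the given sequence of grids. Nonlinear reconstructions, such as filtered or essentially non-oscillatory ones, are not covered, nor are variants that take the minimum between the nodes. Theorem 4 concerns the mean square only.

It remains open to determine the smallest dimension in which a given scheme fails, and to decide whether the Kaczmarz algorithm also diverges almost surely.
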